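# Each Attacker Costs K−1 Clients: Tight Limits of Reweighting Defenses against Backdoors under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGame defends federated learning against backdoors by scoring each local model on trigger-embedded inputs and averaging the models with those scores. It uses no labels, and in experiments it tolerates 80% compromised clients on a ten-class task. We determine the best worst-case guarantee that any efficient defense of this form can give in one round. We consider $K$-class models that are linear in their parameters, and we give the server the true trigger.

Suppose a fraction $\alpha$ of the clients is compromised, and mixtures of benign models can output the target class on at most a fraction $a$ of the server's inputs. We give a polynomial-time defense that, in expectation, discards at most a fraction $(K-1)\alpha$ of the clients and has attack success rate at most $a+\varepsilon$ on those inputs. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove for $K\ge3$ that mixing this defense with the two trivial ones gives the optimal tradeoff between these two expectations. In particular, once $\alpha\ge 1/(K-1)$, no efficient reweighting beats a coin flip between averaging everyone and skipping the round.

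## 1 Introduction

In federated learning (FL), a server repeatedly averages models trained by its clients. Compromised clients can exploit this to plant a backdoor, so that inputs carrying a trigger are assigned to a target class [2, 3].

Jia et al. [1] proposed FedGame as a defense. The server reverse engineers a trigger and embeds it in a few inputs of its own. Each client receives a *genuine score*, equal to one minus the attack success rate (ASR) of its local model on these inputs, and the scores serve as aggregation weights. Since no labels are used, the inputs may come from another domain. The accompanying theorem bounds a parameter distance. It assumes that the attack changes the normalized scores only by a bounded factor, and it does not bound the ASR.

In this work, we ask how far this design can be improved. We grant the server the true trigger, every local model, and any polynomial-time rule for computing scores. Our key observation is that "the prediction is not the target class" is a disjunction over $K-1$ competing classes. A backdoor can therefore be shared among $K-1$ models so that it shows only when all are present. The server can find such a coalition, but it cannot efficiently tell which member is guilty.

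Our contributions concern one round of aggregation, with models linear in their parameters and ASR measured on the server's inputs.

- We give a polynomial-time defense with an ASR guarantee that needs no assumption on the scores or on the compromised updates (Theorem 5.2).
- Under the Unique Games Conjecture (UGC), we prove a matching lower bound for every $K\ge3$ (Theorem 5.4). This determines the optimal tradeoff between the expected fraction of clients kept and the expected ASR (Corollary 5.5).
- The guarantee is relative to all mixtures of benign models, and we show that this is needed. If only the individual models and the benign average are promised to be nearly clean, then under UGC any constant fraction of attackers defeats every efficient reweighting that keeps a constant fraction of clients (Theorem 5.7).

## 2 Related Work

**Backdoor Attacks and Defenses in FL.** DBA [3] splits a trigger among clients. MergeBackdoor [4] shows empirically that models which look clean can merge into a backdoored one. We use the same phenomenon, with the split made across classes. FLTrust [5] computes weights from labeled server data. The hardness results of [6, 7] concern *detecting* a backdoor. In our setting detection is trivial, and the hard task is choosing weights. We know of no earlier tight bound for that task.

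**Hardness of Approximation.** Khot and Regev [9] proved under UGC [8] that vertex cover in $k$-uniform hypergraphs is hard to approximate within $k-\varepsilon$. Encoding hyperedges as inputs, this already yields our factor $K-1$ for defenses required to have ASR exactly zero. It does not yield the tradeoff, because a random set of density $\rho$ contains only about a $\rho^k$ fraction of the hyperedges. Our tests use whole subcubes, an idea of Bansal and Khot [10]. We analyze them by the biased long code and junta method of [9, 11]. Our defense combines threshold rounding for covering problems [12] with online gradient descent [13].

## 3 Background and Threat Model

**Federated Learning.** There are $n$ clients. Given the global model $\Theta$, updates $g_i$ and learning rate $\eta$, write $\Theta_i=\Theta+\eta g_i$. We call $\Theta_i$ the local model, which it is for the choice $\eta=1$ in the experiments of [1]. The server chooses scores $p\in[0,1]^n$. As in [1, Eq. (1)], the next global model is $\sum_i w_i\Theta_i$, where $w=p/\sum_i p_i$.

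The server holds $m$ unlabeled *audit inputs* with the trigger embedded. Put $k=K-1$. For input $j$, let $M_j[c,i]$ be the logit of the non-target class $c\in[k]$ minus the logit of the target class, under $\Theta_i$. Logits are linear in the parameters, so the mixture $w$ is *fooled* on $j$ exactly when
$$M_jw<0\quad\text{in every coordinate.}$$
Let $\mathrm{ASR}(p)$ be the fraction of audit inputs on which $w$ is fooled. The choice $p=0$ skips the round, and we set $\mathrm{ASR}(0)=0$.

Every rational table $(M_j)$ with entries in $(-2,2)$ arises from linear classifiers. Let the $j$-th clean input be the basis vector $e_j\in\mathbb R^{m+1}$, and let the trigger set the last coordinate to 1. Give the target class zero weights. Give class $c$ the weight $M_j[c,i]+2$ on coordinate $j$ and $-2$ on the last coordinate. Without the trigger, no mixture predicts the target on these inputs. Each such model results from one gradient step on a loss $\frac12\|\Theta-Z_i\|^2$, which satisfies the assumptions of [1] on a bounded domain.

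**Threat Model.** A set of clients *exposes* input $j$ if some mixture supported on that set is fooled on $j$. An *$(\alpha,a)$-instance* is a table in which some set $H$ of at least $(1-\alpha)n$ benign clients exposes at most $am$ inputs. The other models are arbitrary. The server sees the table but not $H$.

## 4 Methodology

**Overview.** The server wants a low ASR. It also wants to average many clients, since otherwise it could copy a single model. We combine these goals in a zero-sum game and give a strategy for each player.

### 4.1 Game Formulation

Define the *retention* $\rho(p)=\frac1n\sum_ip_i$, so that $w_i\le 1/(n\rho(p))$. For $\lambda>0$, the attacker picks an $(\alpha,a)$-instance, the defender picks $p$, and the defender pays
$$\mathcal L(p)=1-\rho(p)+\lambda\,\mathrm{ASR}(p).$$
A defender with unlimited time can try all subsets of clients and pay at most $\min\{1,\lambda,\alpha+\lambda a\}$. We will show that, under UGC, the value for a polynomial-time defender is
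$$\mathcal L^*=\min\{1,\ \lambda,\ (K-1)\alpha+\lambda a\}.\tag{1}$$

Scoring clients one at a time cannot achieve this. Let benign clients have all entries equal to 1. Let $k\ge2$ compromised clients do the same, except that the $c$-th has entry $-2n$ for class $c$. Every mixture of fewer than $k$ clients has ASR zero, so FedGame gives every client the score 1. The resulting average is fooled on every input.

### 4.2 Solving the Game by the Defender

Coalitions of size $k$ are the largest that need attention.

**Lemma 4.1.** *One can decide in polynomial time whether a set $A$ exposes $j$. If it does, one can find a subset of at most $k$ clients that exposes $j$.*

When $a=0$, the server can simply delete such subsets until none is left. Each contains a compromised client, so at most $k\alpha n$ clients are lost.

For general $a$, we keep a vector of suspicions in
$$Y=\Big\{y\in[0,1]^n:\sum_iy_i\le\alpha n\Big\}.$$
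Ignore inputs that no set exposes. For each other input $j$, let $t_j(y)$ be the least $t$ such that $\{i:y_i\le t\}$ exposes $j$. Let $A_j(y)$ be an exposing subset of this set with at most $k$ members. Define the convex function
$$\phi_y(z)=\frac1m\sum_j\Big(1-\sum_{i\in A_j(y)}z_i\Big)_+ .$$

**Algorithm 1.**

1. Set $y^1=0$ and $T=\lceil nk/\varepsilon^2\rceil$.
2. For $s<T$, let $y^{s+1}$ be the Euclidean projection onto $Y$ of $y^s-(\varepsilon/k)h^s$, where $h^s$ is a subgradient of $\phi_{y^s}$ at $y^s$.
3. Draw $s\in[T]$ and $t\in[0,1/k]$ uniformly. Output $p_i=\mathbf 1\{y^s_i\le t\}$.

### 4.3 Solving the Game by the Attacker

A *unique game* is a bipartite multigraph $(U,V,E)$ in which all vertices of $V$ have equal degree, together with a permutation $\pi_e$ of $[R]$ for each edge. A labeling $\ell:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$.

Fix rationals $0<\theta\le1/k$ and $\theta<q<1$. Write $\mu_q(x)=q^{|x|}(1-q)^{R-|x|}$ for $x\subseteq[R]$. From a unique game we build the following *gadget*.

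**Clients.** For each $v\in V$ and $x\subseteq[R]$, there are clients of type $(v,x)$, in number proportional to $\mu_q(x)$.

**Tests.** Let $u$ be the endpoint in $U$ of a uniformly random edge. Independently place each $r\in[R]$ in one of the sets $I_1,\dots,I_k$, each with probability $\theta$, or in none with probability $1-k\theta$. The test consists of $u$ and the client sets
$$S_c=\{(v,x):\ \pi_e(I_c)\subseteq x\text{ for some edge }e=(u,v)\},\qquad c\in[k].$$
For constant $R$, this distribution is uniform on a list of polynomial length, with repetitions.

Let $b_u$ be the distribution on clients obtained by following a random edge from $u$ and choosing a random client of its endpoint. For every set $A$ of clients, $\mathbb E\,b_u(A)$ is the density of $A$.

We always replace the game by many disjoint copies. Each client then has $b_u(i)>0$ for an arbitrarily small fraction of tests. On all other tests, it lies in no $S_c$.

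**Models.** Each test becomes an audit input with
$$M[c,i]=\gamma-\mathbf 1\{i\in S_c\},\tag{2}$$
for a small $\gamma>0$. A mixture is fooled exactly when $w(S_c)>\gamma$ for every $c$.

## 5 Theoretical Analysis

We use the following standard form of UGC, stated in [10] and shown equivalent to the original in [9, §3].

**Assumption 5.1 (UGC).** For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish the following unique games.

- YES: some labeling satisfies all edges incident to a set $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$.
- NO: no labeling satisfies more than a $\zeta$ fraction of the edges.

We call a task *UG-hard* if, under Assumption 5.1, a randomized polynomial-time algorithm for it implies $\mathrm{NP}\subseteq\mathrm{BPP}$. In the hardness statements, all parameters are fixed rationals, with $0<\alpha<1$ and $0\le a\le1$.

**Theorem 5.2 (Robustness Guarantee).** *Let $K\ge2$. On every $(\alpha,a)$-instance, Algorithm 1 runs in time polynomial in the table size and $1/\varepsilon$, and*
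$$\mathbb E\,\rho(p)\ge1-(K-1)\alpha,\qquad \mathbb E\,\mathrm{ASR}(p)\le a+\varepsilon .$$
*A deterministic variant achieves $\mathcal L(p)\le\mathcal L^*+\lambda\varepsilon$.*

*Proof sketch.* The indicator of the compromised set gives every $\phi_y$ a value at most $a$. Gradient descent competes with this indicator, and rounding costs the factor $k$ only on the clients. The complete proof is in Appendix A.1. □

The lower bounds rest on one property of the gadget.

**Lemma 5.3 (Gadget).** *Fix $k,\theta,q$ and $\varepsilon>0$. The following holds for all sufficiently small $\zeta$, independently of $R$.*

*(a) In the YES case, some set $H$ of density at least $1-q-\zeta$ is disjoint from some $S_c$ on at least a $k\theta$ fraction of tests. Also, $b_u(H)\ge(1-q)/2$ on at least a $1-2\zeta$ fraction of tests.*

*(b) In the NO case, every set $A$ of clients satisfies*
$$\mathbb E\big[b_u(A)\,\mathbf 1\{A\text{ is disjoint from some }S_c\}\big]\le\varepsilon .$$
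*In particular, a set of density $h$ meets all $k$ sets on at least an $h-\varepsilon$ fraction of tests.*

*Proof sketch.* The down-closure of the clients kept at a vertex is close to a junta. Many disjoint juntas around $u$ give many nearly independent chances to meet $S_c$. Overlapping juntas decode to a labeling. The complete proof is in Appendix A.2. □

**Theorem 5.4 (Optimality).** *Let $K\ge3$ and $\lambda,\varepsilon>0$. It is UG-hard to achieve $\mathbb E\,\mathcal L(p)\le\mathcal L^*-\varepsilon$ on all $(\alpha,a)$-instances. This remains true when every local model has ASR at most $\varepsilon$.*

*Proof sketch.* We pad the gadget so that discarding its clients and keeping them each cost about $\mathcal L^*$. By Lemma 5.3(b), keeping part of them costs the corresponding average. The complete proof is in Appendix A.3. □

Varying $\lambda$ gives the whole tradeoff. Define
$$F(\rho)=\begin{cases}\max\Big\{\dfrac{a\rho}{1-k\alpha},\ 1-\dfrac{(1-a)(1-\rho)}{k\alpha}\Big\},& k\alpha+a<1,\\[2mm] \rho,&k\alpha+a\ge1.\end{cases}$$

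**Corollary 5.5 (Optimal Tradeoff).** *Let $K\ge3$, $\rho\in[0,1]$ and $\varepsilon>0$. On $(\alpha,a)$-instances, expected retention at least $\rho$ and expected ASR at most $F(\rho)+\varepsilon$ are achievable in polynomial time. The same task with $F(\rho)-\varepsilon$ is UG-hard.*

When $k\alpha+a\ge1$, the optimum is attained by averaging everyone with probability $\rho$ and otherwise skipping the round. For ten classes this happens from $\alpha=1/9$ onward, even if $a=0$. A defense that must keep its retention on every run can fare worse.

**Corollary 5.6.** *Let $K\ge3$ and $\rho,\varepsilon>0$, and let $d\ge1$ be an integer with $1-\alpha<(1-1/k)^d$. On $(\alpha,0)$-instances, it is UG-hard to find $p$ with $\rho(p)\ge\rho$ and $\mathrm{ASR}(p)\le\rho^{1/d}-\varepsilon$.*

For $K=10$ and $\alpha=0.8$ we may take $d=13$. Keeping 10% of the clients with ASR below 83% is then UG-hard, although 20% of the clients have no backdoored mixture at all.

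Finally, the promise on all benign mixtures cannot be replaced by a promise on their average.

**Theorem 5.7.** *Let $K\ge3$ and $\alpha,\varepsilon>0$. Suppose only that every local model has ASR at most $\varepsilon$, and that the uniform average of some $(1-\alpha)n$ or more clients has ASR at most $\varepsilon$. Then it is UG-hard to find $p$ with $\rho(p)\ge\varepsilon$ and $\mathrm{ASR}(p)<1-\varepsilon$.*

These three statements are proved in Appendices A.4 and A.5.

**The Value of Labels.** Suppose each audit input has a non-target label $c_j$. Keeping only row $c_j$ of $M_j$ gives an instance with $k=1$, and can only increase the ASR. Theorem 5.2 then gives expected retention at least $1-\alpha$ and expected ASR at most $a'+\varepsilon$. Here $a'$ is the fraction of inputs on which some benign model ranks the target above $c_j$. Thus labels that the benign models respect remove the factor $K-1$.

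## 6 Conclusion and Future Work

Under UGC, the value of one round of label-free reweighting for an efficient server is given by (1). A guarantee for a malicious majority on three or more classes, with constant retention and small ASR, therefore needs something more than the trigger. Labels, agreement among benign models, or edits to the model beyond reweighting are candidates.

The lower bounds are worst-case and do not contradict the experiments of [1]. The hard instances have inverse-polynomial margins, and their benign models single out no label on the audit inputs, as may happen out of domain. We leave open the optimal tradeoff when retention must hold on every run, and its dependence on the margin.

## A Complete Proofs

### A.1 Proofs of Lemma 4.1 and Theorem 5.2

**Lemma 4.1.** Minimize $s$ over $(w,s)\in\mathbb R^A\times\mathbb R$ subject to $w\ge0$, $\sum_i w_i=1$ and $M_jw\le s\mathbf 1$. The set $A$ exposes $j$ exactly when the optimum is negative. At an optimal vertex, $|A|+1$ independent constraints are tight. At most $k+1$ of them are not of the form $w_i=0$. Hence $w$ has at most $k$ nonzero entries. □

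**Theorem 5.2.** Let $z\in Y$ be the indicator of the complement of $H$. If $H$ does not expose $j$, then $A_j(y)\not\subseteq H$, so the $j$-th term of $\phi_y(z)$ vanishes. Every other term is at most 1. Thus $\phi_y(z)\le a$ for all $y$.

Each $h^s$ is an average of vectors with at most $k$ nonzero entries, all in $[-1,0]$, so $\|h^s\|^2\le k$. Projection does not increase the distance to $z$. By convexity,
$$\|y^{s+1}-z\|^2\le\|y^s-z\|^2-\frac{2\varepsilon}{k}\big(\phi_{y^s}(y^s)-a\big)+\frac{\varepsilon^2}{k}.$$
We sum over $s\le T$, defining $y^{T+1}$ by the same update, and use $\|y^1-z\|^2\le n$. This gives
$$\frac1T\sum_s\phi_{y^s}(y^s)\le a+\frac{nk}{2\varepsilon T}+\frac\varepsilon2\le a+\varepsilon .$$

Now fix $y=y^s$. Client $i$ is discarded with probability at most $ky_i$, so the expected retention is at least $1-k\alpha$. The kept set exposes $j$ exactly when $t\ge t_j(y)$. Since $A_j(y)$ has at most $k$ members, each with $y_i\le t_j(y)$, this has probability
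$$(1-kt_j(y))_+\le\Big(1-\sum_{i\in A_j(y)}y_i\Big)_+ .$$
The expected ASR given $s$ is therefore at most $\phi_{y^s}(y^s)$. Averaging over $s$ proves the bound.

Each iteration solves at most $mn$ linear programs. Each projection multiplies the common denominator by an integer at most $n$, so bit lengths stay polynomial. The algorithm has at most $T(n+1)$ possible outputs. The deterministic variant picks the one of least loss, also allowing $p=0$ and $p=\mathbf 1$, whose losses are 1 and at most $\lambda$. □

### A.2 Proof of Lemma 5.3

For a family $\mathcal D$ of subsets of $[R]$, its total influence $\mathrm{Inf}_\nu(\mathcal D)$ is the expected number of coordinates whose flip changes membership of a set drawn from $\mu_\nu$. We use two known facts.

- **Russo's formula [14].** If $\mathcal D$ is closed under taking subsets, then $\frac{d}{d\nu}\mu_\nu(\mathcal D)=-\mathrm{Inf}_\nu(\mathcal D)$.
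- **Friedgut's theorem [15].** For $0<\theta<q<1$ and $B,\xi>0$, there is a $J$, independent of $R$, with the following property. If $\nu\in[\theta,q]$ and $\mathrm{Inf}_\nu(\mathcal D)\le B$, then some family $\mathcal E$ depending on at most $J$ coordinates has $\mu_\nu(\mathcal D\triangle\mathcal E)\le\xi$.

**(a)** Let $H$ consist of the clients $(v,x)$ with $v\in V'$ and $\ell(v)\notin x$. Its density is at least $(1-\zeta)(1-q)$.

With probability $k\theta$, some $I_c$ contains $\ell(u)$. Every $(v,x)\in S_c$ with $v\in V'$ then has $\ell(v)\in x$, so $H\cap S_c=\emptyset$.

At most a $\zeta$ fraction of the edges have their endpoint outside $V'$. By Markov's inequality, with probability at least $1-2\zeta$ at least half of the edges at $u$ lead to $V'$. For such $u$ we have $b_u(H)\ge(1-q)/2$.

**(b)** Put $\delta=\varepsilon/(2k+2)$, and choose an integer $N$ with $(1-\delta/2)^N\le\delta$. Take $J$ from Friedgut's theorem with $B=1/(q-\theta)$ and $\xi=\delta/(2N)$. We require $\zeta\le\delta/(NJ^2)$.

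*Juntas.* Call $v$ *heavy* if $A$ contains at least a $\delta$ fraction of the clients at $v$. For heavy $v$, let
$$\mathcal D_v=\{x':\ x'\subseteq x\text{ for some client of type }(v,x)\text{ in }A\}.$$
This family is closed under subsets, and $\mu_q(\mathcal D_v)\ge\delta$. By Russo's formula, some $\nu_v\in[\theta,q]$ has $\mathrm{Inf}_{\nu_v}(\mathcal D_v)\le B$.

Friedgut's theorem gives a family $\mathcal E_v$ that is $\xi$-close to $\mathcal D_v$ under $\mu_{\nu_v}$. It depends only on a set $\mathcal J_v$ of at most $J$ coordinates, which we may take nonempty. Since $\mu_{\nu_v}(\mathcal D_v)\ge\mu_q(\mathcal D_v)$, we have $\mu_{\nu_v}(\mathcal E_v)\ge\delta/2$.

Call $u$ *rich* if it has $N$ edges $e=(u,v)$ to heavy vertices whose sets $\pi_e^{-1}(\mathcal J_v)$ are pairwise disjoint.

*Rich vertices.* Fix a rich $u$ and $c\in[k]$. Draw $\omega$ uniformly from $[0,1]^R$ and put $I^\nu=\{r:\omega_r\le\nu\}$. Then $I^\theta$ has the law of $I_c$.

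Along the $N$ chosen edges, the events $\pi_e(I^{\nu_v})\in\mathcal E_v$ depend on disjoint coordinates of $\omega$. They are therefore independent, and each has probability at least $\delta/2$. So, except with probability at most $\delta+N\xi\le2\delta$, one of these edges has $\pi_e(I^{\nu_v})\in\mathcal D_v$.

Since $I^\theta\subseteq I^{\nu_v}$, that edge also has $\pi_e(I^\theta)\in\mathcal D_v$, which means that $A$ meets $S_c$. By a union bound over $c$, the set $A$ misses some $S_c$ with probability at most $2k\delta$.

*Other vertices.* Suppose $u$ is not rich and has a heavy neighbor. Take a maximal pairwise disjoint collection among its sets $\pi_e^{-1}(\mathcal J_v)$. Their union $L_u$ has at most $NJ$ elements and meets every one of these sets.

Label each such $u$ uniformly from $L_u$, and each heavy $v$ uniformly from $\mathcal J_v$. Every edge from a non-rich vertex to a heavy vertex is satisfied with probability at least $1/(NJ^2)$. In the NO case, such edges therefore form at most a $\zeta NJ^2\le\delta$ fraction of $E$. Edges to vertices that are not heavy contribute at most $\delta$ to $b_u(A)$. Hence
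$$\mathbb E\big[b_u(A)\mathbf 1\{u\text{ not rich}\}\big]\le2\delta .$$

Adding the two cases gives $(2k+2)\delta=\varepsilon$. The last assertion follows from $\mathbb E\,b_u(A)=h$ and $b_u(A)\le1$. □

### A.3 Proof of Theorem 5.4

We may assume $\varepsilon<1$. Put $\delta=\varepsilon/6$ and
$$\theta=\min\{1/k,\ \alpha/\mathcal L^*\},\qquad q=\theta(1+\delta/2),\qquad g=(1-\delta)\mathcal L^*,\qquad \tau=\mathcal L^*/\lambda .$$
Since $k\ge2$, we have $q<1$. By (1), $g\le1$ and $\tau\le1$. Apply Lemma 5.3 with error $\delta$ and with $\zeta\le\theta\delta/2$.

Add clients that lie in no $S_c$, and audit inputs whose sets $S_c$ are all empty. After replication, the gadget makes up a fraction $g$ of the clients and a fraction $\tau$ of the inputs. Use the table (2) with $\gamma=\delta/n$. A local model is fooled only on tests where it lies in every $S_c$. With enough copies of the game, its ASR is at most $\varepsilon$.

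**YES case.** Let the benign clients be $H$ together with the added clients. The compromised fraction is at most
$$g(q+\zeta)\le(1-\delta)(1+\delta)\mathcal L^*\theta\le\alpha .$$
If the benign clients miss $S_c$, then all their mixtures have entry $\gamma>0$ for class $c$. So they expose at most a fraction $\tau(1-k\theta)$ of the inputs. This is zero if $\theta=1/k$. Otherwise it equals $(\mathcal L^*-k\alpha)/\lambda\le a$. The table is thus an $(\alpha,a)$-instance.

**NO case.** Take any $p$. Let $A$ be the set of gadget clients with $p_i>\delta$, and let $h$ be its density in the gadget. Members of $A$ have $w_i\ge p_i/n>\gamma$. So the aggregate is fooled on each test where $A$ meets every $S_c$. By Lemma 5.3(b),
$$\mathcal L(p)\ge g(1-h)(1-\delta)+\lambda\tau(h-\delta)\ge\mathcal L^*(1-3\delta)\ge\mathcal L^*-\varepsilon/2 .$$

Suppose a defense has expected loss at most $\mathcal L^*-\varepsilon$. In the YES case, Markov's inequality shows that its loss is below $\mathcal L^*-\varepsilon/2$ with constant probability. In the NO case this never happens. The loss is computable in polynomial time, so repeating the defense distinguishes the two cases. □

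### A.4 Proofs of Corollaries 5.5 and 5.6

**Corollary 5.5.** The function $F$ is the lower convex envelope of the points $(0,0)$, $(1,1)$ and, when $k\alpha\le1$, $(1-k\alpha,a)$. Randomizing among skipping the round, averaging everyone and Algorithm 1 gives the upper bound.

For the lower bound we may assume $F(\rho)>0$. Then $F$ has a supporting line at $\rho$ with positive rational slope $1/\lambda$. So $\rho$ minimizes $1-\rho'+\lambda F(\rho')$ over $\rho'\in[0,1]$. This minimum is attained at one of the listed points, so it equals $\mathcal L^*$. A defense with expected retention at least $\rho$ and expected ASR at most $F(\rho)-\varepsilon$ has expected loss at most $\mathcal L^*-\lambda\varepsilon$. Theorem 5.4 applies. □

**Corollary 5.6.** Take $\theta=1/k$, and choose $q>\theta$ and $\zeta$ with $(1-q-\zeta)^d\ge1-\alpha$. Apply Lemma 5.3 with a small error $\delta<\rho$.

The new clients are the $d$-tuples of gadget clients. A new test consists of a position $l\in[d]$ and a gadget test. Its $c$-th set contains the tuples whose $l$-th entry lies in $S_c$. Use (2) with $\gamma=\delta/n$.

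In the YES case, $H^d$ has density at least $1-\alpha$ and exposes no input.

In the NO case, let $\rho(p)\ge\rho$. The set $A=\{i:p_i>\delta\}$ has density at least $\rho-\delta$. If its coordinate projections have densities $h_1,\dots,h_d$, then $\prod_lh_l\ge\rho-\delta$. Lemma 5.3(b) and the AM–GM inequality give
$$\mathrm{ASR}(p)\ge\frac1d\sum_lh_l-\delta\ge(\rho-\delta)^{1/d}-\delta .$$
For small $\delta$ this exceeds $\rho^{1/d}-\varepsilon$, which separates the two cases. □

### A.5 Proof of Theorem 5.7

We may assume $\varepsilon\le1/4$. Take $\theta=1/k$ and $q=2/3$. Apply Lemma 5.3 with error $\varepsilon^2/32$ and with $\zeta\le\varepsilon/4$.

Add clients until the gadget is an $\alpha$ fraction of all $n$ clients. The added clients have $b_u(i)=0$ and lie in no $S_c$. Use enough copies of the game that $n\ge128/\varepsilon^2$, and that each client has $b_u(i)>0$ on at most an $\varepsilon$ fraction of tests.

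Let $\sigma\in\{\pm1\}^n$ be a uniformly random row of a Hadamard matrix of order between $n$ and $2n$, restricted to $n$ columns. Then $\mathbb E\langle\sigma,w\rangle^2=\|w\|_2^2$. An audit input consists of a test and a row $\sigma$. Put $\beta=1/(8n)$ and $\gamma=1/(32n)$, and set
$$M[c,i]=\gamma\big(b_u(i)-\beta+2\beta(-1)^c\sigma_i\big)-\mathbf 1\{i\in S_c\}.$$
If $b_u(i)=0$, then class 1 or class 2 has the entry $\gamma\beta>0$. So every local model has ASR at most $\varepsilon$.

Call $\sigma$ *quiet* for $w$ if $|\langle\sigma,w\rangle|\le1/8$. Retention at least $\varepsilon$ gives $\|w\|_2^2\le\|w\|_\infty\le1/(\varepsilon n)$. In that case the fraction of rows that are not quiet is at most $64/(\varepsilon n)\le\varepsilon/2$. For a quiet row,
$$\Big|(Mw)_c-\big[\gamma(\langle b_u,w\rangle-\beta)-w(S_c)\big]\Big|\le\gamma\beta/4 .\tag{3}$$

**YES case.** Let $w$ be uniform on $H$ and the added clients. This set has density at least $1-\alpha$, and also at least $1-q-\zeta\ge\varepsilon$.

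Since $k\theta=1$, every test has a class $c$ with $w(S_c)=0$. On all but a $2\zeta$ fraction of tests,
$$\langle b_u,w\rangle\ge b_u(H)/n\ge1/(6n)>5\beta/4 .$$
By (3), $w$ is not fooled on such a test with a quiet row. Its ASR is at most $2\zeta+\varepsilon/2\le\varepsilon$, so the promise holds.

**NO case.** Let $\rho(p)\ge\varepsilon$, and let $A$ be the set of gadget clients with $w_i\ge\gamma$. Suppose $w$ is not fooled on an input with a quiet row. By (3), some class $c$ satisfies
$$0\le w(S_c)\le\gamma\big(\langle b_u,w\rangle-3\beta/4\big)<\gamma .$$
Hence $A$ misses $S_c$, and
$$\frac3{32n}\le\langle b_u,w\rangle\le\frac{b_u(A)}{\varepsilon n}+\gamma .$$
This gives $b_u(A)\ge\varepsilon/16$. By Lemma 5.3(b), at most an $\varepsilon/2$ fraction of tests have both properties. Adding the rows that are not quiet, we obtain $\mathrm{ASR}(p)\ge1-\varepsilon$.

A defense as in the statement succeeds in the YES case and cannot succeed in the NO case, so it distinguishes them. □
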